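\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}

\title{Layered Nearest Neighbors Are Pointwise Consistent\\ for Every Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{keywords:} layered nearest neighbors, random forests, differentiation of measures

\begin{abstract}
The layered nearest neighbor regression estimate is known to be pointwise consistent when the covariates have a density, the response is bounded, and the regression function is almost everywhere continuous. We remove the continuity assumption. For every density on $\R^d$, $d\ge2$, and every response with a finite moment of order greater than one, the estimate converges in probability at almost every point. The same is true of $k$-potential nearest neighbors for all $k=o(n)$, and their number is asymptotic to $2^dk\log^{d-1}(n/k)/(d-1)!$ for every density. The proof rests on a new differentiation theorem, which holds even though axis-parallel boxes do not differentiate integrable functions.
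\end{abstract}

\section{Introduction}

A sample point $X_i\in\R^d$ is a \emph{layered nearest neighbor} of $x$ if
\[
    X_j\notin R(x,X_i)\qquad\text{for all } j\ne i\;,
\]
where $R(x,y)$ is the closed axis-parallel box with opposite corners $x$ and $y$. Averaging the responses of these points gives a regression estimate that has no tuning parameter and is invariant under monotone changes of each coordinate \citep[Chapter~11]{DGL}. Allowing fewer than $k$ other points in the box gives the \emph{$k$-potential nearest neighbors} of \citet{LJ}. These are the only points that can vote at $x$ in a forest of axis-parallel trees with at most $k$ points per leaf, such as a random forest \citep{Breiman}.

The reference results on this estimate are due to \citet{BD}. They proved that it is consistent at almost every point if the covariates have a density, the response is bounded, and the \emph{regression function} is almost everywhere continuous. Extending the count of maxima of \citet{BS}, they also proved that the expected number of layered nearest neighbors is asymptotic to $2^d\log^{d-1}n/(d-1)!$ if the \emph{density} is almost everywhere continuous. More recently, \citet{SBBP} obtained Gaussian approximations for $k$-potential nearest neighbor estimates, again under continuity assumptions. These works leave open whether continuity is needed.

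For ordinary nearest neighbors, it is not \citep{Stone,Devroye}. The pointwise theory there relies on the fact that almost every point is a Lebesgue point with respect to balls, and \citet{CC} showed that the nearest neighbor estimate cannot converge in mean at any other point. With boxes in place of balls, this route is blocked. Averages over shrinking boxes converge almost everywhere for functions in $L\log^{d-1}L$ \citep{JMZ}, and integrability conditions of this kind were used by \citet{DK} for a related density estimate. But there are densities whose box averages are unbounded near every point \citep{Saks}. For such densities, a few thin and heavy boxes could in principle supply most of the neighbors of $x$.

\paragraph{Our contributions.}

We show that neither continuity assumption is needed. Let $d\ge2$, let the law $\mu$ of $X$ have an arbitrary density, let $\E|Y|^p<\infty$ for some $p>1$, and let $k/n\to0$. Our main result (Theorem~\ref{t:main}) states that, at $\mu$-almost every $x$, the average response of the $k$-potential nearest neighbors converges in probability to $\E[Y\mid X=x]$, and their number $L_n(x)$ satisfies
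\[
    \frac{L_n(x)}{k\log^{d-1}(n/k)}\to\frac{2^d}{(d-1)!}\qquad\text{in } L^1\;.
\]
If $\mu$ also has a singular part, both conclusions hold at almost every point of its absolutely continuous part. They can fail on the singular part: as \citet{BD} observe, a point on the diagonal of the square has at most two layered nearest neighbors in a sample from that diagonal. We do not treat $p=1$ or almost sure convergence.

We first reduce the problem to a Lebesgue point property for the \emph{layered balls} $\{y:\mu(R(x,y))\le t\}$ (Theorem~\ref{t:equiv}). We then prove that this property holds almost everywhere (Theorem~\ref{t:diff}). The key observation is that a heavy box can supply neighbors only if it has a hole, namely a nearly empty sub-box of comparable size. We prove a maximal inequality for the total contribution of boxes with holes, valid for every finite measure (Theorem~\ref{t:maximal}).

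As applications, we obtain the consistency of the layered nearest neighbor classifier, and we extend to every density the lower bound of \citet{LJ} and \citet{BD} on the error of non-adaptive forests.

\paragraph{Outline of the paper.}

Section~\ref{s:prob} relates neighbors to layered balls. Section~\ref{s:dyadic} proves the maximal inequality on a dyadic grid, and Section~\ref{s:diff} derives the differentiation theorem from it. Section~\ref{s:appl} contains the statistical consequences. Two martingale lemmas are deferred to Appendix~\ref{s:app}.

\section{Layered Lebesgue points vs layered neighbors}
\label{s:prob}

Here we fix a point $x$ and identify the properties of $\mu$ around $x$ that govern its neighbors.

\subsection{Preliminaries and Definitions}

\begin{setting}
Let $d\ge2$ and let $X,X_1,X_2,\ldots$ be i.i.d.\ with an arbitrary Borel law $\mu$ on $\R^d$. Let $f$ be the density of the absolutely continuous part of $\mu$. Let $k=k_n$ be positive integers with $k/n\to0$.
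\end{setting}

We write $|A|$ for the Lebesgue (outer) measure of a set $A$. Unless a measure is named, ``almost every'' refers to Lebesgue measure. We set
\[
    h(t):=t\log^{d-1}(1/t)\;,\qquad c_d:=\frac{2^d}{(d-1)!}\;,\qquad \ell_n:=c_d\,n\,h(k/n)\;.
\]
Note that $\ell_n=c_dk\log^{d-1}(n/k)\to\infty$, and that $h(wt)/h(t)\to w$ as $t\to0^+$ for each $w>0$.

\begin{definition}[Potential nearest neighbors]
We denote by $\cN_n(x)$ the set of $i\le n$ such that $X_j\in R(x,X_i)$ for fewer than $k$ indices $j\le n$, $j\ne i$. Its cardinality is $L_n(x)$.
\end{definition}

\begin{definition}[Layered balls and Lebesgue points]
The \emph{layered ball} of radius $t$ around $x$ is
\[
    D_t(x):=\bigl\{y:\mu\bigl(R(x,y)\bigr)\le t\bigr\}\;.
\]
We call $x$ \emph{regular} if, as $t\to0^+$,
\begin{equation}
    \label{e:R1}
    \mu\bigl(D_t(x)\bigr)\sim c_d\,h(t)
\end{equation}
and, for every $\delta>0$,
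\begin{equation}
    \label{e:R2}
    (\mu\otimes\mu)\Bigl\{(y,z)\in D_t(x)^2:\mu\bigl(R(x,y)\cap R(x,z)\bigr)>\delta t\Bigr\}=o\bigl(h(t)^2\bigr)\;.
\end{equation}
We call $x$ a \emph{layered Lebesgue point} for $\varphi\in L^1(\mu)$ if
\[
    \int_{D_t(x)}|\varphi-\varphi(x)|\dif\mu=o\Bigl(\mu\bigl(D_t(x)\bigr)\Bigr)\;,\qquad t\to0^+\;.
\]
\end{definition}

In the rest of this section we drop $x$ from $D_t(x)$, $\cN_n(x)$ and $L_n(x)$, and take $n$ so large that $k\le n-2$. Let $T_m$ be the $k$-th smallest of $m$ independent uniform variables on $[0,1]$. Then $\E T_m=k/(m+1)$ and $\E T_m^2\le2(\E T_m)^2$. A set of $\mu$-measure $\rho$ contains fewer than $k$ out of $m$ sample points with probability $\P(T_m\ge\rho)$. By Fubini's theorem, every measurable $\psi\ge0$ therefore satisfies
\begin{equation}
    \label{e:intensity}
    \E\sum_{i\in\cN_n}\psi(X_i)=n\,\E\int_{D_{T_{n-1}}}\psi\dif\mu\;.
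\end{equation}
The next lemma evaluates expressions of this form.

\begin{lemma}
\label{l:abel}
Let $\Phi\colon[0,\infty)\to[0,\infty)$ be bounded and non-decreasing, with $\Phi(t)/h(t)\to c\in[0,\infty)$ as $t\to0^+$. If $u_n\to0^+$ and $W_n\ge0$ are random variables bounded in $L^2$, then
\[
    \frac{\E\,\Phi(u_nW_n)}{h(u_n)}-c\,\E W_n\to0\;.
\]
\end{lemma}
\begin{proof}
The monotone functions $w\mapsto\Phi(u_nw)/h(u_n)$ converge pointwise to $w\mapsto cw$, hence uniformly on bounded intervals. Since $\Phi$ is bounded and $h(t)/t$ is decreasing on $(0,1)$, for large $n$ they are dominated by a fixed multiple of $1+w$. The claim follows because the $W_n$ are uniformly integrable.
\end{proof}

\subsection{Counting neighbors}

Condition \eqref{e:R1} determines the mean of $L_n$. Condition \eqref{e:R2} says that the boxes of two typical neighbors barely overlap, and this controls the fluctuations.

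\begin{theorem}
\label{t:count}
If $x$ is regular, then $L_n/\ell_n\to1$ in $L^1$.
\end{theorem}
\begin{proof}
Let $u:=k/n$ and $\Phi(t):=\mu(D_t)$. For $M>2$, let $L_n'$ be the number of $i\in\cN_n$ with $X_i\in D_{Mu}$. We apply \eqref{e:intensity} and Lemma~\ref{l:abel}, with $W_n=T_{n-1}/u$ and with $W_n=(T_{n-1}/u)\wedge M$. As $w\wedge M\ge w-w^2/M$, we get
\begin{equation}
    \label{e:first}
    \E L_n\sim\ell_n\;,\qquad \E L_n'\ge\bigl(1-2/M-o(1)\bigr)\ell_n\;.
\end{equation}

Let $Z(A)$ count the points among $X_3,\ldots,X_n$ that fall in $A$. Then
\[
    \E\bigl[L_n'(L_n'-1)\bigr]\le n^2\iint_{D_{Mu}^2}\P\Bigl(Z\bigl(R(x,y)\bigr)<k,\ Z\bigl(R(x,z)\setminus R(x,y)\bigr)<k\Bigr)\dif\mu(y)\dif\mu(z)\;.
\]
For disjoint $A,A'$, the conditional law of $Z(A')$ given $Z(A)$ is stochastically decreasing in $Z(A)$. Hence the probability above is at most the product of the two individual probabilities. Fix $\delta>0$. By \eqref{e:R2}, the pairs with $\mu(R(x,y)\cap R(x,z))>\delta u$ contribute $o(\ell_n^2)$. By Lemma~\ref{l:abel}, the others contribute at most
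\[
    n^2\,\E\,\Phi(T_{n-2})\;\E\,\Phi(T_{n-2}+\delta u)=\bigl(1+\delta+o(1)\bigr)\ell_n^2\;.
\]
Together with \eqref{e:first}, this gives
\[
    \limsup_n\E(L_n'/\ell_n-1)^2\le4/M\;,\qquad \limsup_n\E|L_n-L_n'|/\ell_n\le2/M\;.
\]
Let $M\to\infty$.
\end{proof}

\subsection{Layered Lebesgue $\iff$ layered neighbors}

The following equivalence shows that the differentiation problem of Section~\ref{s:diff} is the right one to solve. Its converse part adapts the argument given for metric balls by \citet[Theorem~1]{CC}.

\begin{theorem}
\label{t:equiv}
If $x$ is regular and $\varphi\in L^1(\mu)$, the following are equivalent:
\begin{enumerate}
    \item $x$ is a layered Lebesgue point for $\varphi$;
    \item $\E\sum_{i\in\cN_n}|\varphi(X_i)-\varphi(x)|=o(\ell_n)$ for every sequence $k=o(n)$;
    \item the same estimate holds for $k=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Phi(t):=\int_{D_t}|\varphi-\varphi(x)|\dif\mu$. By \eqref{e:R1}, the first condition means that $\Phi(t)=o(h(t))$. It implies the second by \eqref{e:intensity} and Lemma~\ref{l:abel}, and the second contains the third. For $k=1$, the expectation in question is at least
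\[
    n\,\P(T_{n-1}\ge1/n)\,\Phi(1/n)=n(1-1/n)^{n-1}\Phi(1/n)\ge n\,\Phi(1/n)/e\;.
\]
The third condition thus gives $\Phi(1/n)=o(h(1/n))$, and the first follows because $\Phi$ is monotone.
\end{proof}

\section{A maximal inequality for boxes with holes}
\label{s:dyadic}

This section is purely analytic. Fix $p>1$. The letter $C$ denotes constants that depend only on $d$ and $p$.

\subsection{Detecting holes}

We regard $U:=[0,1)^d$ with Lebesgue measure as a probability space. Let $\nu$ be a finite Borel measure on $U$, with total mass $\|\nu\|$. For $j\in\N_0^d$, let $\cD_j$ be the partition of $U$ into dyadic boxes with sides $2^{-j_1},\ldots,2^{-j_d}$, and let $E_j$ be the conditional expectation given $\cD_j$. Define the function $a_j$ by
\[
    a_j:=\nu(R)/|R|\qquad\text{on each } R\in\cD_j\;.
\]
Then $E_ja_{z}=a_{j\wedge z}$, with the minimum taken entrywise, and $a_{j+e_i}\le2a_j$. The \emph{level} of $j$ is $|j|:=j_1+\cdots+j_d$. A \emph{line in direction $i$} is obtained by varying $j_i$ and fixing the other entries. Along each line, $a_j$ is a non-negative martingale with mean $\|\nu\|$.

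Fix a lattice path from $0$ to $\mathbf4:=(4,\ldots,4)$, made of $4d$ steps $v\to v+e_i$, and let $\gamma:=2^{-4d}/(16d)$. For each step, put
\[
    \Delta_j^{v,i}:=a_{j+v+e_i}-a_{j+v}\;,\qquad q_j^{v,i}:=\bigl(E_j|\Delta_j^{v,i}|-\gamma a_j\bigr)_+\;.
\]
The quantities that we want to control are
\[
    b_j(\nu):=a_j^{1/p}+\sum_{(v,i)}q_j^{v,i}\;,\qquad \Lambda_N\nu:=\frac1{(N+1)^{d-1}}\sum_{|j|=N}b_j(\nu)\;.
\]
The term $a_j^{1/p}$ will account for light boxes, and the other terms for heavy boxes with holes.

\begin{lemma}
\label{l:q}
For each step $(v,i)$, the functions $q_j=q_j^{v,i}$ have the following properties:
\begin{enumerate}
    \item $q_j\le a_j$, and $q_j$ (hence also $b_j$) is subadditive in $\nu$;
    \item $E_jq_{j+e_l}\ge q_j$ for every direction $l\ne i$;
    \item for every $H>0$ and every line in direction $i$,
    \[
        \sum_{j\text{ on the line}}\int q_j\,\I\{H<a_j\le2H\}\le C\|\nu\|\;.
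    \]
\end{enumerate}
Moreover, if $R\in\cD_j$ contains some $R'\in\cD_{j+\mathbf4}$ with $\nu(R')\le2^{-4d-1}\nu(R)$, then
\begin{equation}
    \label{e:hole}
    a_j\le b_j(\nu)/\gamma\qquad\text{on } R\;.
\end{equation}
\end{lemma}
\begin{proof}
Write $\Delta_j=\Delta_j^{v,i}$. The first property follows from $|\Delta_j|\le a_{j+v}$ and from the linearity of $a_j$ in $\nu$. For $l\ne i$ we have $E_{j+v+e_i}\Delta_{j+e_l}=\Delta_j$, so two applications of Jensen's inequality give the second.

For the third, note that $(\beta-\alpha)_+\le\beta^2/\alpha$ for $\alpha>0$. Thus $q_j\le E_j[\Delta_j^2]/(\gamma H)$ on $\{a_j>H\}$. On $\{a_j\le2H\}$, we have $a_{j+v+e_i}\le A:=2^{4d+1}H$. Lemma~\ref{l:qv}, applied to the martingale $a_{j+v}$ along the line, then yields
\[
    \sum_j\int\Delta_j^2\,\I\{a_j\le2H\}\le2A\|\nu\|\;,
\]
which proves the claim.

Finally, on $R'$ we have $a_{j+\mathbf4}\le a_j/2$. Hence $E_j|a_{j+\mathbf4}-a_j|\ge2^{-4d-1}a_j=8d\gamma a_j$ on $R$. So one of the $4d$ steps has $E_j|\Delta_j^{v,i}|\ge2\gamma a_j$ on $R$, and \eqref{e:hole} follows.
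\end{proof}

\subsection{The estimate on a slab}

For integers $s\ge2$ and $1\le\sigma\le s$, an \emph{$(s,\sigma)$-slab} is a set of indices of the form
\[
    J=\bigl\{j\in\{0,\ldots,s-1\}^d:j_{i_0}<\sigma\bigr\}\;.
\]
We call $i_0$ its thin direction and set $\theta:=\sigma/s$. The slab meets $\theta s^{d-1}$ lines in each direction other than $i_0$, and $s^{d-1}$ lines in direction $i_0$. It has at most $s^{d-1}$ indices on each level.

The idea behind the next proposition is the following. By property~3 of Lemma~\ref{l:q}, oscillations in direction $i$ can occur only a few times at each height. By property~2, they persist in every other direction. We use one of these other directions as time and sum over all remaining indices. This produces one-parameter submartingales that spend little time at large values. Lemma~\ref{l:shift} bounds the sum of such submartingales along all levels at once.

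\begin{proposition}
\label{p:slab}
For every $(s,\sigma)$-slab $J$ and every $\lambda\in(0,1]$,
\[
    \biggl|\Bigl\{\max_N\sum_{j\in J,\,|j|=N}b_j(\nu)>\lambda s^{d-1}\Bigr\}\biggr|\le C\,\theta^{1/6}\lambda^{-p}\|\nu\|\;.
\]
\end{proposition}
\begin{proof}
It suffices to prove the following two bounds for all $\lambda>0$ and each $q_j=q_j^{v,i}$:
\begin{align}
    \label{e:slab-a}
    \biggl|\Bigl\{\max_N\sum_{j\in J,\,|j|=N}a_j^{1/p}>2\lambda^{1/p}s^{d-1}\Bigr\}\biggr|&\le C\theta\|\nu\|/\lambda\;,\\
    \label{e:slab-q}
    \biggl|\Bigl\{\max_N\sum_{j\in J,\,|j|=N}q_j>3\lambda s^{d-1}\Bigr\}\biggr|&\le C\theta^{1/6}\|\nu\|/\lambda\;.
\end{align}
For \eqref{e:slab-a}, split $J$ into $\theta s^{d-1}$ parallel lines. Each meets a given level at most once. By Doob's inequality, the maximum $a^*$ of $a_j$ on a line satisfies $|\{a^*>t\}|\le\|\nu\|/t$ for all $t>0$. Therefore $\int(a^*)^{1/p}\,\I\{a^*>\lambda\}\le C\lambda^{1/p-1}\|\nu\|$. Summing over the lines and applying Markov's inequality gives \eqref{e:slab-a}.

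We turn to \eqref{e:slab-q}. Set $S:=\lambda s^{d-1}$ and $M_0:=s^{d-1}\|\nu\|$. Relabel the coordinates so that $i=1$ and, when $d\ge3$, so that $i_0\ne d$. Write $j=(j',l)$ with $l=j_d\in\{0,\ldots,\bar l\}$. Below, $j$ always ranges over $J$.

\emph{Step 1: an exceptional set.}
Let $i_1:=d$ if $i_0\ne d$, and $i_1:=1$ otherwise. The sums $F_t:=\sum_{j_{i_1}=t}a_j$ form a martingale with mean $\theta M_0$, for the filtration that starts from all other coordinates and reveals the binary digits of $x_{i_1}$ one at a time. Hence
\begin{equation}
    \label{e:G}
    G:=\bigl\{\max\nolimits_tF_t\le S\bigr\}\qquad\text{satisfies}\qquad|U\setminus G|\le\theta\|\nu\|/\lambda\;.
\end{equation}
On $G$ we have $a_j\le S$ for all $j$.

\emph{Step 2: the submartingales.}
Let $\cF_l$ be generated by $x_1,\ldots,x_{d-1}$ and the first $l$ binary digits of $x_d$. Let $\tau(j')$ be the first $l$ with $a_{j',l}>S$, or $\bar l$ if there is none. Define
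\[
    V_l(m):=\sum_{|j'|=m}\I\{a_{j',0}\le S\}\,\bigl(q_{j',\,l\wedge\tau(j')}-\lambda\bigr)_+\;.
\]
By property~2, each $V_\cdot(m)$ is a non-negative $(\cF_l)$-submartingale. On $G$, neither the stopping nor the indicator has any effect. We also have $V_l(m)\le S$ on $G$: for $d=2$ the sum has at most one term, and for $d\ge3$ it is at most $F_l$. Thus
\begin{equation}
    \label{e:reduce}
    \sum_{|j|=N}q_j\le S+\sum_{m+l=N}V_l(m)\wedge S\qquad\text{on } G\;.
\end{equation}
We claim that
\begin{equation}
    \label{e:mass}
    M:=\sum_m\int V_{\bar l}(m)\le C\theta^{1/2}M_0\;.
\end{equation}
If $i_0\ne d$, there are $\theta s^{d-1}$ indices $j'$, and each contributes at most $\int a_{j',\tau(j')}=\|\nu\|$. If $i_0=d$, then $d=2$. In this case, a non-zero term with index $j=(j',\tau(j'))$ has either $S<a_j\le2S$, or $j_2=\bar l$ and $\lambda<a_j\le S$. We apply property~3 to $\theta s$ lines and one range of heights for the first kind, and to one line and $\lceil\log_2s\rceil$ ranges for the second. This gives $M\le C(\theta s+\log s)\|\nu\|$, and \eqref{e:mass} follows because $1/s\le\theta$.

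\emph{Step 3: an occupation bound.}
We now prove that
\begin{equation}
    \label{e:occ}
    \sum_{m,l}\int_GV_l(m)^{4/3}\le CS^{1/3}M_0\;.
\end{equation}
For integers $r\ge0$, let
\[
    q_j^r:=q_j\,\I\{2^{-r-1}S<a_j\le2^{-r}S\}\;,\qquad V_l^r(m):=\sum_{|j'|=m}q_{j',l}^r\;.
\]
On $G$ we have $V_l(m)\le\sum_rV_l^r(m)$. We claim that
\begin{equation}
    \label{e:L1L2}
    \sum_{m,l}\int V_l^r(m)\le CM_0\;,\qquad\sum_{m,l}\int_GV_l^r(m)^2\le C2^{-r/d}SM_0\;.
\end{equation}
Given \eqref{e:L1L2}, H\"older's inequality bounds $\sum_{m,l}\int_GV_l^r(m)^{4/3}$ by $C2^{-r/(3d)}S^{1/3}M_0$, and \eqref{e:occ} follows from Minkowski's inequality.

The first bound in \eqref{e:L1L2} is property~3, summed over at most $s^{d-1}$ lines. For $d=2$ it implies the second, since then $V_l^r(m)\le2^{-r}S$.

Let $d\ge3$ and $B:=\lceil2^{r/d}\rceil$. For $c\in\{2,\ldots,d-1\}$, let $P_{c,t}$ be the conditional expectation given the first $t$ binary digits of $x_c$ and all other coordinates. We set $P_{c,t}:=0$ for $t<0$, and $a_z:=0$ if $z$ has a negative entry. Define
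\[
    \Pi_{j,c}:=\frac1B\sum_{w=1}^BP_{c,\,j_c-w}\;,\qquad g_j:=\prod_{c=2}^{d-1}(\mathrm{Id}-\Pi_{j,c})\,q_j^r\;,\qquad g_l(m):=\sum_{|j'|=m}g_{j',l}\;.
\]
The factors in the product commute, and each is an average of orthogonal projections. So $\|g_j\|_2\le\|q_j^r\|_2$. Also, $g_j$ is $\cD_j$-measurable. If $z_c\le j_c-B$ for some $c\in\{2,\ldots,d-1\}$, then $P_{c,z_c}g_j=0$ and $P_{c,z_c}g_z=g_z$, so $g_j$ and $g_z$ are orthogonal. Given $m$ and $l$, an index $j$ is determined by $j_2,\ldots,j_{d-1}$. Each term of $g_l(m)$ is therefore orthogonal to all but at most $(2B)^{d-2}$ of the terms, and
\begin{equation}
    \label{e:orth}
    \sum_{m,l}\|g_l(m)\|_2^2\le(2B)^{d-2}\sum_j\|q_j^r\|_2^2\le CB^{d-2}2^{-r}SM_0\;.
\end{equation}
Next, expanding the product and using $0\le q_j^r\le a_j$, we obtain
\[
    |q_j^r-g_j|\le\sum_{\varnothing\ne I\subset\{2,\ldots,d-1\}}B^{-\#I}\sum_{w\in\{1,\ldots,B\}^I}a_{j-w}\;,
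\]
where $w$ is extended by zero outside $I$. Sum this over all $j=(j',l)$ with $|j'|=m$. For fixed $I$, a given $a_z$ appears at most $B^{\#I-1}$ times, because $|w|=m+l-|z|$ is prescribed. Every $z\in\N_0^d$ that appears lies in $J$ and has $z_d=l$. Hence
\[
    V_l^r(m)\le|g_l(m)|+2^dF_l/B\le|g_l(m)|+2^dS/B\qquad\text{on } G\;.
\]
Since $0\le V\le\alpha+\beta$ implies $V^2\le\alpha^2+2\beta V$, we conclude from \eqref{e:orth} that
\[
    \sum_{m,l}\int_GV_l^r(m)^2\le C\bigl(B^{d-2}2^{-r}+B^{-1}\bigr)SM_0\le C2^{-r/d}SM_0\;.
\]
This proves \eqref{e:L1L2}.

\emph{Step 4: conclusion.}
Apply Lemma~\ref{l:shift} to the right-hand side of \eqref{e:reduce}, with $W:=\theta^{-1/6}$. By \eqref{e:G}, \eqref{e:mass}, \eqref{e:occ} and Markov's inequality, the set in \eqref{e:slab-q} has measure at most
\[
    C\bigl(\theta+W^2\theta^{1/2}+W^{-1}\bigr)\frac{\|\nu\|}\lambda\le C\theta^{1/6}\frac{\|\nu\|}\lambda\;.\qedhere
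\]
\end{proof}

\subsection{From slabs to all boxes}

The factor $\theta^{1/6}$ lets us sum over all scales, by means of the decomposition of \citet{CZ}.

\begin{theorem}
\label{t:maximal}
For every finite Borel measure $\nu$ on $U$ and every $\lambda\in(0,1]$,
\[
    \bigl|\{\sup\nolimits_N\Lambda_N\nu>\lambda\}\bigr|\le C\lambda^{-p}\|\nu\|\;.
\]
Moreover, if $A$ is a Borel set with $\nu(A)=0$, then $\Lambda_N\nu\to0$ almost everywhere on $A$.
\end{theorem}
\begin{proof}
In this proof, $\sigma\ge1$ and $s\ge2$ are powers of two, and a dyadic cube of generation $g$ has side $2^{-g}$. To a level $N$ we associate the least $s>N$. Then $s\le2(N+1)$, and all indices of level $N$ lie in $\{0,\ldots,s-1\}^d$.

We may assume $\|\nu\|\le\lambda^p$. Select the maximal dyadic cubes $Q$ with $\nu(Q)>\lambda^p|Q|$. Their union $\Omega$ has measure at most $\lambda^{-p}\|\nu\|$. Let $\nu_\sigma$ be the restriction of $\nu$ to the selected cubes whose generation lies in $(\sigma/2,\sigma]$.

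Fix $N$, and let $\nu':=\nu-\sum_{\sigma\le s}\nu_\sigma$. Every dyadic cube $Q$ of generation $s$ satisfies $\nu'(Q)\le\lambda^p|Q|$, since either $Q$ lies in a selected cube and $\nu'(Q)=0$, or $\nu(Q)\le\lambda^p|Q|$. Consequently $b_j(\nu')\le C\lambda$ whenever $|j|=N$.

Now let $x\notin\Omega$. If all entries of $j$ are at least $\sigma$, the box of $\cD_j$ containing $x$ is $\nu_\sigma$-null, and $b_j(\nu_\sigma)(x)=0$. So only the indices in the $d$ different $(s,\sigma)$-slabs contribute. Apply Proposition~\ref{p:slab} to $\nu_\sigma$ on each of these slabs, with $\lambda(\sigma/s)^{1/(12p)}$ in place of $\lambda$. Over all pairs $\sigma\le s$, the exceptional sets have total measure at most
\[
    C\lambda^{-p}\sum_\sigma\|\nu_\sigma\|\sum_{s\ge\sigma}(\sigma/s)^{1/12}\le C\lambda^{-p}\|\nu\|\;.
\]
Outside these sets and $\Omega$, subadditivity gives, for every $N$,
\[
    \Lambda_N\nu\le C\lambda+C\lambda\sum_{\sigma\le s}(\sigma/s)^{1/(12p)}\le C\lambda\;.
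\]
Replacing $\lambda$ by $\lambda/C$ proves the inequality.

For the second claim, suppose first that $\nu$ is carried by a compact set $Z$. Each $x\notin Z$ lies in a dyadic cube of some generation $\sigma$ that misses $Z$, so again only the $(s,\sigma)$-slabs contribute at $x$. For fixed $\sigma$ and $\lambda$, the bounds of Proposition~\ref{p:slab} are summable in $s$. By the Borel--Cantelli lemma, $\Lambda_N\nu\to0$ almost everywhere outside $Z$.

In general, choose a compact $Z\subset U\setminus A$ with $\nu(U\setminus Z)\le\e$. Almost everywhere on $A$, we then have $\limsup_N\Lambda_N\nu\le\sup_N\Lambda_N(\nu|_{U\setminus Z})$. Apply the inequality and let $\e\to0$.
\end{proof}

\section{From dyadic boxes to layered balls}
\label{s:diff}

We now show that almost every point with $f(x)>0$ has the properties required in Section~\ref{s:prob}. Applying an increasing diffeomorphism to each coordinate preserves boxes and null sets. We may therefore replace $\R^d$ by the cube $K:=(1/2,2/3)^d$ throughout this section.

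\subsection{Hyperbolic crosses}

For $x\in K$ and a finite Borel measure $\nu$ on $K$, define
\[
    H_t(x):=\bigl\{y\in K:|R(x,y)|\le t\bigr\}\;,\qquad O_t^\nu(x):=\bigl\{y\in H_t(x):\nu\bigl(R(x,y)\bigr)\le t\bigr\}\;.
\]
For $t<1$, the set $\{u\in[0,1]^d:u_1\cdots u_d\le t\}$ has volume $t\sum_{m=0}^{d-1}\log^m(1/t)/m!$. Rescaling in each of the $2^d$ orthants around $x$ gives
\begin{equation}
    \label{e:cross}
    |H_t(x)|\sim c_d\,h(t)\;,\qquad t\to0^+\;.
\end{equation}

\begin{proposition}
\label{p:cross}
For every $p>1$ and $\lambda\in(0,1]$,
\begin{equation}
    \label{e:cross-max}
    \biggl|\Bigl\{x\in K:\sup_{0<t\le1/2}\frac{\nu(O_t^\nu(x))}{h(t)}>\lambda\Bigr\}\biggr|\le C\lambda^{-p}\|\nu\|\;.
\end{equation}
If $\nu(A)=0$, then for almost every $x\in A$ and every $\delta>0$, as $t\to0^+$,
\begin{align}
    \label{e:cross-1}
    \nu\bigl(O_t^\nu(x)\bigr)&=o\bigl(h(t)\bigr)\;,\\
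    \label{e:cross-2}
    \bigl|\bigl\{y\in H_t(x):\nu\bigl(R(x,y)\bigr)>\delta t\bigr\}\bigr|&=o\bigl(h(t)\bigr)\;.
\end{align}
\end{proposition}
\begin{proof}
We use the classical device of shifting the dyadic grid by one third. Given a closed interval in $(1/2,2/3)$ of length $\rho>0$, choose $g\ge0$ with $3\rho<2^{-g}\le6\rho$. The sets $2^{-g}\mathbb Z$ and $1/3+2^{-g}\mathbb Z$ are at distance $2^{-g}/3$. So the interval lies in a cell of generation $g$ of one of the two grids. Since $\rho\ge2\cdot2^{-g-4}$, it also contains a cell of generation $g+4$ of the same grid.

For $\omega\in\{0,1/3\}^d$, the cube $\omega+U$ contains $K$. We mark the objects of Section~\ref{s:dyadic} on this cube with a superscript $\omega$. For almost every $x$, the hyperplanes $\{y_i=x_i\}$ are $\nu$-null, and we discard them. For each remaining $y\in H_t(x)$, there are $\omega$, $j$ and boxes $R\in\cD_j^\omega$, $R'\in\cD_{j+\mathbf4}^\omega$ such that
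\[
    R'\subset R(x,y)\subset R\;,\qquad|R|\le6^dt\;.
\]

Suppose that $y\in O_t^\nu(x)$, so that $\nu(R')\le t$. If $\nu(R)\ge2^{4d+1}t$, then \eqref{e:hole} gives $\nu(R)\le|R|\,b_j^\omega(\nu)(x)/\gamma$. Otherwise, $\nu(R)\le(2^{4d+1}t)^{1-1/p}\nu(R)^{1/p}$. In both cases,
\begin{equation}
    \label{e:cell}
    \nu(R)\le C\,t^{1-1/p}\,|R|^{1/p}\,b_j^\omega(\nu)(x)\;.
\end{equation}
These boxes $R$ cover $O_t^\nu(x)$ up to the discarded hyperplanes, and there is at most one for each pair $(\omega,j)$. Let $N_t$ be the least $N\ge0$ with $2^{-N}\le6^dt$. For $t\le1/2$, summing \eqref{e:cell} gives
\begin{align*}
    \nu\bigl(O_t^\nu(x)\bigr)
    &\le C\sum_\omega\sum_{N\ge N_t}t^{1-1/p}\,2^{-N/p}(N+1)^{d-1}\Lambda_N^\omega\nu(x)\\
    &\le C\,h(t)\sum_\omega\sup_{N\ge N_t}\Lambda_N^\omega\nu(x)\;.
\end{align*}
Theorem~\ref{t:maximal} now yields \eqref{e:cross-max} and \eqref{e:cross-1}.

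If instead $y$ belongs to the set in \eqref{e:cross-2}, then $|R|\le6^dt\,(\nu(R)/(\delta t))^{1/p}$. This is at most $\delta^{-1/p}$ times a bound of the form \eqref{e:cell}, so the same summation proves \eqref{e:cross-2}.
\end{proof}

\subsection{The differentiation theorem}

We will use the strong density theorem \citep{JMZ}: if $A\subset\R^d$ is measurable, then for almost every $x\in A$ we have $|A\cap R|/|R|\to1$ as $R$ runs over the non-degenerate closed axis-parallel boxes containing $x$, with diameter tending to zero. \citet{BD} also rely on strong differentiation to bound the mass of boxes from below. It provides no upper bound for a general density, and Proposition~\ref{p:cross} takes the place of one.

\begin{theorem}
\label{t:diff}
Let $\mu$ be any Borel probability measure, and let $\varphi\in L^p(\mu)$ for some $p>1$. Then almost every $x$ with $f(x)>0$ is regular and is a layered Lebesgue point for $\varphi$.
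\end{theorem}
\begin{proof}
For rational $\e\in(0,1/2)$ and $\beta>0$, let $A$ be the set $\{\beta\le f\le(1+\e)\beta\}$, minus a null set carrying the singular part of $\mu$. Let $\nu:=\mu|_{K\setminus A}$. For each $\e$, these countably many sets $A$ cover $\{f>0\}$ up to a null set. All statements below hold for almost every $x\in A$.

\emph{Step 1: a density property.}
By the strong density theorem, $x$ lies in an open box $Q$ with rational corners such that
\begin{equation}
    \label{e:lower}
    \mu\bigl(R(x,y)\bigr)\ge(1-\e)\beta\,|R(x,y)|\qquad\text{for all } y\in Q\;.
\end{equation}
Every box $R(x,y)$ with $y\in K$ can be shrunk towards $x$ by a fixed factor so that it fits in $Q$. Hence there is $\kappa=\kappa(x)\ge1$ with $|R(x,y)|\le\kappa\,\mu(R(x,y))$ for all $y\in K$. It follows that
\begin{equation}
    \label{e:incl}
    D_t(x)\subset O_{\kappa t}^{\mu'}(x)\subset H_{\kappa t}(x)\qquad\text{for every measure }\mu'\le\mu\;.
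\end{equation}
Given a Borel set $B$, apply \eqref{e:cross-1} to $\mu'=\mu|_{K\setminus B}$. We obtain
\begin{equation}
    \label{e:density}
    \mu\bigl(D_t(x)\setminus B\bigr)=o\bigl(h(t)\bigr)\qquad\text{for almost every } x\in B\cap\{f>0\}\;.
\end{equation}

\emph{Step 2: proof of \eqref{e:R1}.}
We use \eqref{e:density} for the countably many sets $B=A\cap Q$. With \eqref{e:lower} and \eqref{e:cross}, it gives
\[
    \mu\bigl(D_t(x)\bigr)\le(1+\e)\beta\,\bigl|H_{t/((1-\e)\beta)}(x)\bigr|+o\bigl(h(t)\bigr)=\Bigl(\frac{1+\e}{1-\e}+o(1)\Bigr)c_d\,h(t)\;.
\]
For the reverse bound, let $t':=(1-\e)t/((1+\e)\beta)$. Every $y\in H_{t'}(x)$ with $\nu(R(x,y))\le\e t$ lies in $D_t(x)$. By \eqref{e:cross-2}, the other points of $H_{t'}(x)$ have volume $o(h(t))$. By \eqref{e:cross-1}, applied to Lebesgue measure on $K\setminus A$, we also have $|H_{t'}(x)\setminus A|=o(h(t))$. Hence
\[
    \mu\bigl(D_t(x)\bigr)\ge\beta\,|H_{t'}(x)|-o\bigl(h(t)\bigr)=\Bigl(\frac{1-\e}{1+\e}-o(1)\Bigr)c_d\,h(t)\;.
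\]
Letting $\e\to0$ proves \eqref{e:R1}.

\emph{Step 3: proof of \eqref{e:R2}.}
Let $\Gamma_t$ be the set of $y\in A\cap D_t(x)$ with $\nu(R(x,y))\le\delta t/2$. By \eqref{e:density}, \eqref{e:incl} and \eqref{e:cross-2}, and since $f\le2\beta$ on $A$, we have $\mu(D_t(x)\setminus\Gamma_t)=o(h(t))$. So we only need to count the pairs $y,z\in\Gamma_t$ with $\mu(R(x,y)\cap R(x,z))>\delta t$. For such a pair and each coordinate $i$,
\[
    \frac{\delta t}{4\beta}\le|R(x,y)\cap R(x,z)|\le|R(x,z)|\,\frac{|y_i-x_i|}{|z_i-x_i|}\le\kappa t\,\frac{|y_i-x_i|}{|z_i-x_i|}\;.
\]
Given $y$, this confines $z$ to a box of volume $(8\beta\kappa/\delta)^d|R(x,y)|=O(t)$. These pairs thus have measure $O(t\,h(t))$, which is $o(h(t)^2)$ because $d\ge2$.

\emph{Step 4: Lebesgue points.}
If $\varphi$ is bounded, apply \eqref{e:density} to the sets $B=\{m\e\le\varphi<(m+1)\e\}$, $m\in\mathbb Z$. This gives
\[
    \int_{D_t(x)}|\varphi-\varphi(x)|\dif\mu\le\e\,\mu\bigl(D_t(x)\bigr)+o\bigl(h(t)\bigr)\;,
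\]
and the claim follows from \eqref{e:R1}.

For $\varphi\in L^p(\mu)$, fix $p_0\in(1,p)$. For $m\ge1$, let $\mu_m$ be the restriction of $\mu$ to $\{2^m<|\varphi|\le2^{m+1}\}$, and let $\lambda_m:=2^{-m}m^{-2}$. Since $\|\mu_m\|\le2^{-mp}\int|\varphi|^p\dif\mu$, the series $\sum_m\lambda_m^{-p_0}\|\mu_m\|$ converges. We apply \eqref{e:cross-max} with exponent $p_0$, then the Borel--Cantelli lemma and \eqref{e:incl}. For almost every $x$ and all sufficiently large $m$, we get
\[
    \mu_m\bigl(D_t(x)\bigr)\le\lambda_m\,h(\kappa t)\qquad\text{for all } t\le1/(2\kappa)\;.
\]
Hence, for all large $M$,
\[
    \limsup_{t\to0^+}\frac1{h(t)}\int_{D_t(x)}|\varphi|\,\I\{|\varphi|>2^M\}\dif\mu\le2\kappa\sum_{m\ge M}m^{-2}\;.
\]
Combine this with the bounded case for $\varphi\,\I\{|\varphi|\le2^M\}$, and let $M\to\infty$.
\end{proof}

\section{Regression, classification and random forests}
\label{s:appl}

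We return to $\R^d$ and add responses. Let $(X,Y),(X_1,Y_1),\ldots$ be i.i.d., with $Y$ real and integrable, and let $\eta(x):=\E[Y\mid X=x]$. The $k$-potential nearest neighbor estimate is
\[
    \eta_n(x):=\frac1{L_n(x)}\sum_{i\in\cN_n(x)}Y_i\;,
\]
with $\eta_n(x):=0$ if $L_n(x)=0$. For $k=1$ it is the layered nearest neighbor estimate. The previous sections combine into our main result.

\begin{theorem}
\label{t:main}
Let $d\ge2$, let $X$ have any law on $\R^d$, and let $\E|Y|^p<\infty$ for some $p>1$. For almost every $x$ with $f(x)>0$, and every sequence $k=k_n$ with $k/n\to0$,
\[
    \frac{L_n(x)}{k\log^{d-1}(n/k)}\to\frac{2^d}{(d-1)!}\ \text{ in } L^1\;,\qquad\eta_n(x)\to\eta(x)\ \text{ in probability}\;.
\]
In particular, if $X$ has a density, both limits hold for $\mu$-almost every $x$.
\end{theorem}
\begin{proof}
For $M\in\N$, let $g_M(x):=\E[\,|Y|\,\I\{|Y|>M\}\mid X=x]$. These functions and $\eta$ belong to $L^p(\mu)$, and $g_M\to0$ $\mu$-almost everywhere. By Theorem~\ref{t:diff}, we may assume that $x$ is regular, that it is a layered Lebesgue point for $\eta$ and for all $g_M$, and that $g_M(x)\to0$. The first limit is then Theorem~\ref{t:count}.

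Split each $Y_i$ into $Y_i\,\I\{|Y_i|\le M\}$ and a remainder. Given $X_1,\ldots,X_n$, the set $\cN_n(x)$ is fixed, and the truncated responses are independent with variance at most $M^2$. Therefore
\begin{align*}
    \E\Bigl|\sum_{i\in\cN_n(x)}\bigl(Y_i-\eta(x)\bigr)\Bigr|
    &\le M\sqrt{\E L_n(x)}+\E\sum_{i\in\cN_n(x)}\Bigl(2g_M(X_i)+|\eta(X_i)-\eta(x)|\Bigr)\\
    &\le\bigl(2g_M(x)+o(1)\bigr)\ell_n\;,
\end{align*}
by Theorems~\ref{t:count} and~\ref{t:equiv}. As $M$ is arbitrary, the left-hand side is $o(\ell_n)$. The second limit follows because $L_n(x)/\ell_n\to1$ in probability.
\end{proof}

For bounded responses, we recover the conclusions of \citet{BD} without their continuity assumption.

\begin{corollary}
Suppose that $X$ has a density, $Y$ is bounded, and $k/n\to0$. For every $q\ge1$, we have $\E|\eta_n(x)-\eta(x)|^q\to0$ for $\mu$-almost every $x$, and $\E|\eta_n(X)-\eta(X)|^q\to0$. If $Y\in\{0,1\}$, the error probability of the classifier $\I\{\eta_n>1/2\}$ converges to the Bayes risk.
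\end{corollary}
\begin{proof}
The two limits follow from Theorem~\ref{t:main} by bounded convergence. The excess risk of the classifier is at most $2\,\E|\eta_n(X)-\eta(X)|$ \citep[Theorem~2.2]{DGL}.
\end{proof}

Consider now a forest of axis-parallel trees, grown without looking at the responses, whose leaves contain between $1$ and $k$ sample points. Its prediction has the form $\sum_iW_{ni}(x)Y_i$. The weights depend only on $X_1,\ldots,X_n$ and on independent randomness, they sum to one, and they vanish outside $\cN_n(x)$. The variance argument of \citet{LJ} now applies to every density.

\begin{corollary}
Suppose that $X$ has a density, $\E Y^2<\infty$, $\operatorname{Var}(Y\mid X)\ge\sigma^2>0$, and $k/n\to0$. For $\mu$-almost every $x$, all weights as above satisfy
\[
    \E\Bigl(\sum_{i=1}^nW_{ni}(x)Y_i-\eta(x)\Bigr)^2\ge\bigl(1-o(1)\bigr)\frac{\sigma^2(d-1)!}{2^d\,k\log^{d-1}(n/k)}\;.
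\]
\end{corollary}
\begin{proof}
Conditioning on the covariates and the weights shows that the left-hand side is at least $\sigma^2\,\E\sum_iW_{ni}(x)^2$. By the Cauchy--Schwarz and Jensen inequalities, this is at least $\sigma^2/\E L_n(x)$. Apply Theorem~\ref{t:main}.
\end{proof}

\appendix

\section{Two Martingale Lemmas}
\label{s:app}

This appendix proves the two lemmas used in Section~\ref{s:dyadic}. The first is a standard bound on the quadratic variation of a truncated submartingale. The second controls sums of submartingales observed at shifted times. In both, the filtration is $(\cF_l)_{0\le l\le\bar l}$.

\begin{lemma}
\label{l:qv}
Let $(V_l)$ be a non-negative submartingale and $A>0$. Then the variables $\delta_l:=V_l\wedge A-\E[V_l\wedge A\mid\cF_{l-1}]$ satisfy
\[
    \sum_{l=1}^{\bar l}\E\,\delta_l^2\le2A\,\E V_{\bar l}\;.
\]
\end{lemma}
\begin{proof}
The function $\phi(u):=2\int_0^u(z\wedge A)\dif z$ is increasing and at most $2Au$. For $u,u'\ge0$, it satisfies
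\[
    \phi(u')-\phi(u)-\phi'(u)(u'-u)\ge(u'\wedge A-u\wedge A)^2\;.
\]
Take $u'=V_l$ and $u=\E[V_l\mid\cF_{l-1}]\ge V_{l-1}$. Then
\[
    \E[\delta_l^2\mid\cF_{l-1}]\le\E\bigl[(V_l\wedge A-u\wedge A)^2\mid\cF_{l-1}\bigr]\le\E[\phi(V_l)\mid\cF_{l-1}]-\phi(V_{l-1})\;.
\]
Take expectations and sum over $l$.
\end{proof}

\begin{lemma}
\label{l:shift}
Let $V_\cdot(m)$, $m\in\mathbb Z$, be non-negative submartingales, all but finitely many of which are zero. Let $M:=\sum_m\E V_{\bar l}(m)$, $S>0$ and $W\ge1$. There is a random variable $\xi$ with $\P(\xi>S)\le74\,W^2M/S$ such that, for all $N$,
\[
    \sum_{m+l=N}V_l(m)\wedge S\le\xi+\frac{48}{WS^{1/3}}\sum_{m,l}V_l(m)^{4/3}\;.
\]
\end{lemma}
\begin{proof}
We run each submartingale backwards in time while lowering the truncation level. For integers $w\ge0$, let $A_w:=S(1+w/W)^{-3}$. Then
\[
    A_w-A_{w+1}\le\frac{3S}W\Bigl(1+\frac wW\Bigr)^{-4}\le\frac{48}{WS^{1/3}}\,A_{w+1}^{4/3}\;.
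\]
Consequently $u\wedge A_w-u\wedge A_{w+1}\le48\,W^{-1}S^{-1/3}u^{4/3}$ for all $u\ge0$. Define $\pi_0(m):=V_0(m)$ and, for $l\ge1$,
\begin{align*}
    \pi_l(m)&:=\E[V_l(m)\mid\cF_{l-1}]-V_{l-1}(m)\ge0\;,\\
    \delta_l^w(m)&:=V_l(m)\wedge A_w-\E[V_l(m)\wedge A_w\mid\cF_{l-1}]\;.
\end{align*}
Jensen's inequality gives $\E[V_l(m)\wedge A_w\mid\cF_{l-1}]\le V_{l-1}(m)\wedge A_w+\pi_l(m)$. Hence
\[
    V_l(m)\wedge A_w\le V_{l-1}(m)\wedge A_{w+1}+\pi_l(m)+\delta_l^w(m)+\frac{48}{WS^{1/3}}V_{l-1}(m)^{4/3}\;.
\]
For each $m$ with $0\le N-m\le\bar l$, iterate this inequality from $(l,w)=(N-m,0)$ down to $l=0$, and then sum over $m$. This proves the stated bound with
\[
    \xi:=\sum_{m,l}\pi_l(m)+\sum_{w\ge0}\max_N|Z_{N,w}|\;,\qquad Z_{N,w}:=\sum_{l=1}^{\bar l-w}\delta_l^w(N-w-l)\;.
\]

The first sum in $\xi$ has mean $M$. The terms of $Z_{N,w}$ are martingale differences at distinct times, so they are orthogonal. By Lemma~\ref{l:qv},
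\[
    \E\max_NZ_{N,w}^2\le\sum_N\E Z_{N,w}^2\le\sum_{m,l}\E\,\delta_l^w(m)^2\le2A_wM\;.
\]
Since $\sum_w(1+w/W)^{-3/2}\le3W$, the second sum in $\xi$ has $L^2$ norm at most $3W\sqrt{2SM}$. Markov's and Chebyshev's inequalities give
\[
    \P(\xi>S)\le\frac{2M}S+\frac{72\,W^2M}S\le\frac{74\,W^2M}S\;.\qedhere
\]
\end{proof}

\end{document}
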